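\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\rf}{\mathrm f}
\newcommand{\rs}{\mathrm s}

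\title{Polynomial Lower Bounds for Policy Iteration on Monotone
Discretizations of First-Order Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of policy iterations depends on the mesh size $h$
for monotone semi-discretizations of first-order Hamilton--Jacobi--Bellman
(HJB) equations. Known estimates guarantee convergence after $O(1/h)$ steps,
whereas computations on smooth convex problems suggest a count independent
of $h$. We prove that a power of $1/h$ is necessary for every control problem
that is smooth and nondegenerate near one terminal point. This includes
linear--quadratic problems in every dimension. There is a single initial
feedback, independent of $h$, from which the error stays above a positive
constant for $h^{-1/7}|\log h|^{-5}$ steps. The bound holds for greedy,
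damped, and partial updates, and for every other rule that does not increase
the current Hamiltonian. The proof constructs a zigzag of costly maneuvers,
each of which is locally optimal while the next one is present. Regularity of
the initial feedback does not remove the obstruction. For $\dot x=u$ with
cost $u^2/2$, a $C^\infty$ feedback arbitrarily close to the optimal one keeps
the error of Howard's algorithm above $h^{5/7}$ for $h^{-1/14}$ steps, along
any prescribed sequence of meshes.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} policy iteration, mesh independence, iteration
complexity, monotone finite differences, deterministic optimal control,
Markov-chain approximation

\medskip
\noindent\textbf{Mathematics Subject Classification:}
65M06, 65M12, 49L20, 49M15, 60J27

\section{Introduction}

Policy iteration replaces a Bellman equation by a sequence of linear
problems, and it is useful because that sequence is usually short. For
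first-order HJB equations, the linear problems are made well posed by a
monotone scheme with viscosity of order $h$. The available error bounds then
become effective only after $O(1/h)$ steps \cite{ttz,kkck}. Kim, Kim, Cho,
and Kim \cite{kkck} found much better behavior on a scalar linear--quadratic
problem with a saturating control, where the error curves for different $h$
almost coincide. They single out an $h$-uniform gradient estimate, which
would give a mesh-independent rate, as their principal open analytical
problem.

A positive answer is plausible at least for smooth convex problems. Such
problems have no spurious local minima, policy iteration is Newton's method,
and on linear feedbacks it reduces to Kleinman's iteration, which does not
depend on $h$. We show that the answer is nevertheless negative, by a power
of $h$, for every smooth nondegenerate problem.

\subsection{Contributions}

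Theorem~\ref{thm:main} assumes only that the data are smooth near one
terminal point, where the optimal control is unique, interior, and
nondegenerate, and where the control acts on the state. It provides an
$h$-independent feedback $\pi_0$ and a constant $c>0$ such that, for all
small $h$,
\[
 \sup\,(V^{h,\pi_n}-V^{h,*})\ge c
 \qquad\text{whenever}\quad n\le h^{-1/7}|\log h|^{-5}.
\]
Here $(\pi_n)$ is \emph{any} sequence of policy improvements. Together with
the known upper bound, this shows that the worst-case iteration count is
$h^{-\Theta(1)}$ for each such problem. It excludes the estimate sought in
\cite{kkck}, and also every $h$-uniform error bound that holds up to the
consistency error. Theorem~\ref{thm:smooth} gives a polynomial lower bound for
Howard's algorithm from a $C^\infty$-small initial feedback, in a problem
whose value function is identically zero.

The initial feedback is built from a zigzag of short maneuvers, called links.
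Each link steers the state out of the path of the next one. A link is
wasteful, but no improvement step can drop it while the next link is still
costly. The links therefore disappear one at a time, starting from the
terminal end. The difficulty is that every link erodes while it waits.
Erosion makes the value of the preceding link uncertain, and in our estimates
this uncertainty accelerates further erosion. We close the estimates by
alternating fast and slow links, with speeds separated by about the square of
the number of links.

\subsection{Scope of the Analysis}

The bounds are worst-case in the initial feedback. They are consistent with
fast convergence from particular initializations, such as the zero feedback
used in \cite{kkck}. Policy evaluation is exact, and $h$ is fixed during the
iteration. We do not claim that the exponents $1/7$ and $1/14$ are optimal.

\section{Relation to Existing Convergence and Complexity Results}

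Howard's algorithm \cite{howard} was identified with Newton's method in
\cite{puterman}; its linear--quadratic form is due to Kleinman
\cite{kleinman}. At fixed viscosity, exponential convergence is proved in
\cite{kerimkulov}. For the scheme considered here, Tang, Tran, and Zhang
\cite{ttz} obtain a local $L^2$ bound of the form $e^{C/h}2^{-n}$, and
\cite{kkck} obtains the uniform bound $C(C/h)^n/n!$. Related estimates for
discounted and degenerate equations also deteriorate as the viscosity
vanishes \cite{chokim,yangkim}. Gomes et al.\ \cite{gomes} prove global
geometric and local quadratic convergence at fixed viscosity. For small
viscosity they modify the iteration by Nash--Moser smoothing and give a
conditional convergence criterion. These works do not decide whether the
deterioration is real for the unmodified iteration on smooth convex problems.

Iteration counts that grow with the number of states are known for particular
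grid problems \cite{santos,bokanowski}, and exponential lower bounds are known
for specially built Markov decision processes \cite{melekopoglou,fearnley}.
The idea of a chain of decisions that can only be corrected in order comes
from this literature. There the costs and transitions are chosen to produce
the delay. Here the control problem is prescribed, and the delay must be
encoded in the initial feedback and must survive numerical diffusion. To our
knowledge, no polynomial lower bound was previously known for a discretized
linear--quadratic problem.

Our tools are the jump-chain representation \cite{kushner,kkck}, classical
fields of extremals \cite{fleming}, and Khas'minskii's argument for turning a
uniform first-moment bound into an exponential tail \cite{khasminskii}.
Section~\ref{sec:smooth} exploits the loss of derivatives in policy
improvement, which is discussed in \cite{ttz,ehring}. It solves the iteration
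backward from a prescribed output, as in flatness-based control
\cite{fliess}, around an auxiliary nonzero solution, as in Coron's return
method \cite{coron}.

\section{Problem Formulation and Improvement Sequences}

\subsection{The Semi-Discrete Scheme}

Let $U$ be a compact subset of a Euclidean space. The drift $f(\tau,x,u)$,
running cost $L(\tau,x,u)$, and terminal cost $g(x)$ are bounded, Borel, and
continuous in $u$. Here $x\in\R^d$, and $\tau\in[0,T]$ is the time to go. Set
$M_2=\sup|f|$ and fix $N>0$ with $\max_i|f_i|\le2N$. Define
\[
 (\nabla_0^h\phi)_i=\frac{\phi(\cdot+he_i)-\phi(\cdot-he_i)}{2h},
 \qquad
 \Delta_h\phi=\sum_{i=1}^d
 \frac{\phi(\cdot+he_i)-2\phi+\phi(\cdot-he_i)}{h^2}.
\]
For a Borel feedback $\pi$, write $f_\pi$ and $L_\pi$ for the closed-loop
coefficients. Its value solves
\begin{equation}
 \partial_\tau V^{h,\pi}-Nh\Delta_hV^{h,\pi}
 -f_\pi\cdot\nabla_0^hV^{h,\pi}=L_\pi,
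 \qquad V^{h,\pi}(0,\cdot)=g.
 \label{eq:evaluation}
\end{equation}
By \cite[Theorem~4.1]{kkck}, this equation has a unique bounded solution. It
is the expected cost of the chain $X$ that jumps by $\pm he_i$ at rate
$(N\pm f_{\pi,i}/2)/h$. Moreover, $V^{h,*}=\inf_\pi V^{h,\pi}$ solves the
semi-discrete Bellman equation.

We say that $\pi'$ \emph{improves} $\pi$ if
\begin{equation}
 f_{\pi'}\cdot\nabla_0^hV^{h,\pi}+L_{\pi'}
 \le f_\pi\cdot\nabla_0^hV^{h,\pi}+L_\pi
 \qquad\text{everywhere}.
 \label{eq:improves}
\end{equation}
An \emph{improvement sequence} is a sequence of Borel feedbacks in which each
term improves its predecessor. Howard's algorithm minimizes the left side of
\eqref{eq:improves}. The definition also covers updates restricted to a
subset of the states, such as the localized iteration of \cite{kkck}, and
proximal updates. It covers damped updates when $U$ is convex and
$f\cdot p+L$ is convex in $u$.

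\subsection{The Standing Assumption}

\begin{assumption}[A regular terminal point]
\label{ass:regular}
There is $x_0\in\R^d$ such that $g$ is smooth near $x_0$, and $f,L$ are smooth
near $\{0\}\times\{x_0\}\times U$. The function
$u\mapsto f(0,x_0,u)\cdot\nabla g(x_0)+L(0,x_0,u)$ has a unique minimizer
$u_0$. This minimizer is interior to $U$, the Hessian at $u_0$ is positive
definite, and $\partial_uf(0,x_0,u_0)\ne0$.
\end{assumption}

The assumption holds at the origin for every problem that is
linear--quadratic there, with positive definite control weight, nonzero
control matrix, and $0$ interior to $U$. It also holds for the saturating,
smooth Duffing, and Allen--Cahn examples of \cite{kkck}.

\subsection{Conventions}

We work on $0\le\tau\le S$ for a small fixed $S\le\min\{1,T\}$. Until
Section~\ref{sec:smooth}, all functions are written in the forward time
$t=S-\tau$. We write $z=(t,x)$, and $z_\varsigma=(\varsigma,X_\varsigma)$ for a
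stopping time $\varsigma\le S$. If $\pi'$ improves $\pi$, Dynkin's formula
gives
\begin{equation}
 V^{h,\pi}(z)\ge\E_z^{\pi'}\Bigl[\int_t^\varsigma L_{\pi'}
 +V^{h,\pi}(z_\varsigma)\Bigr],
 \qquad\text{with equality if }\pi'=\pi.
 \label{eq:supermartingale}
\end{equation}
Taking $\varsigma=S$ shows that $V^{h,\pi'}\le V^{h,\pi}$.

Set
\[
 \ell=\lfloor\log_2(1/h)\rfloor,\qquad \eps=\ell^2\,2^{-\ell},
\]
so that $\ell^2h\le\eps\le2\ell^2h$. Constants $c,C$ depend only on the data,
$N$, and $S$. The symbols $o(\cdot)$ and $\ll$ refer to $h\to0$, uniformly in
all other parameters, and $h$ is always assumed small. An event holds
\emph{with high probability} if its probability is at least $1-Ch^{10}$.
Costs are bounded, so an event of probability $O(h^5)$ contributes $o(\eps)$
to the expectations below. We discard such events without further comment.

\section{Fans of Extremals and Jump-Chain Estimates}
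\label{sec:fans}

\subsection{Local Classical Solutions}

We call $\tau=0$, $x=x_0$, $p=\nabla g(x_0)$ the base point. Near it, the
Hamiltonian $H(t,x,p)=\min_u\{f\cdot p+L\}$ and its unique minimizer
$\alpha(t,x,p)$ are smooth, by compactness and the implicit function theorem.
Also $H_{pp}$ is negative semidefinite and nonzero. The method of
characteristics gives a local smooth solution $W$ of
\begin{equation}
 \partial_tW+H(t,x,\nabla W)=0,\qquad W(S,\cdot)=g.
 \label{eq:hjb}
\end{equation}
Suppose that $W+G$ also solves this differential equation, with $\nabla G$
small. Set
\[
 \alpha_G=\alpha(t,x,\nabla W+\nabla G),\qquad
 \Gamma_G(t,x,u)=(\partial_t+f\cdot\nabla)(W+G)+L.
\]
Thus $\alpha_0$ is the classical optimal feedback.
Assumption~\ref{ass:regular} gives
\begin{equation}
 c|u-\alpha_G|^2\le\Gamma_G\le C|u-\alpha_G|^2
 \qquad(u\in U).
 \label{eq:gap}
\end{equation}
Along a controlled path we write $\cD_G=\int|u-\alpha_G|^2$, integrated from
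the starting time.

Choose smooth coordinates $\Xi(t,x)\in\R^d$ that are constant along the
trajectories of $\alpha_0$, with $\Xi(S,x_0)=0$. We may arrange that the first
coordinate $Y$ satisfies $-\nabla Y\cdot H_{pp}\nabla Y=1$ at the base point.
Define $x_1$ by $\Xi(0,x_1)=0$, and set
\[
 \cK(\rho)=\{(t,x):0\le t\le S,\ |x-x_1|\le\rho S+(M_2+1)t\}.
\]
The cone $\cK(4)$ shrinks to the base point as $S\to0$.

The first lemma describes the extremals that reach a prescribed level of $Y$
at a prescribed time.

\begin{lemma}
\label{lem:fan}
Let $S$ and $q_0$ be small. For $(t,x)\in\cK(4)$, $t_*\in[t,S]$, and
$|q|\le q_0$, there is a characteristic of \eqref{eq:hjb} on $[0,S]$, called a
ray, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item It depends smoothly on $(t,t_*,x,q)$ and passes through $(t,x)$. The
mean of $\dot Y$ over $[t,t_*]$ is $q$, and the costate at $t_*$ is
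$\nabla W-\lambda\nabla Y$ for a scalar multiplier $\lambda$.
\item For $q=0$ it is a characteristic of $W$. For $q\ne0$, the ratios
$\lambda/q$, $\dot Y/q$, and $2\Gamma_0/q^2$ lie in $[0.99,1.01]$ along it.
\item Fix a vertex $(t_*,Y_*)$, and put $a=t_*-t>0$ and $q=(Y_*-Y)/a$. Let
$F(t,x)$ be the integral of $\Gamma_0$ along the ray over $[t,t_*]$. Then
$W+F$ solves the differential equation in \eqref{eq:hjb}, and $\alpha_F$ is
the control of the ray. The quantities $F/(aq^2)$, $\nabla F/q$, and
$(\alpha_F-\alpha_0)/q$ are smooth functions of $(t,t_*,x,q)$. In particular,
$|\nabla^2F|\le C/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the characteristic with coordinates $\Xi_*$ and costate
$\nabla W-\lambda\nabla Y$ at time $t_*$. For $\lambda=0$ it is a
characteristic of $W$. By Taylor's formula, $p-\nabla W$ and $\dot\Xi$ are
smooth multiples of $\lambda$, and $\Gamma_0$ is a smooth multiple of
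$\lambda^2$. The normalization of $Y$ gives
$\dot Y/\lambda=2\Gamma_0/\lambda^2=1$ at the base point. Let $q$ be the mean
of $\dot Y$ over $[t,t_*]$. The map $(\Xi_*,\lambda)\mapsto(\Xi(t),q)$ is
smooth up to $t=t_*$, and its Jacobian at the base point is the identity.
Inverting it proves (i) and (ii).

At time $t_*$, the costate agrees with $\nabla W$ on the tangent space of
$\{Y=Y_*\}$. The first variation formula therefore shows that the running
cost of the ray, plus the value of $W$ at its endpoint, has differential
$p\cdot\mathrm dx-H\dd t$. This sum equals $W+F$. The remaining claims follow
from the factorizations above and $|\nabla q|\le C/a$.
\end{proof}

We call $F$ the \emph{fan} with vertex $(t_*,Y_*)$. We also use the
\emph{plane wave} $G$ for which $W+G$ solves the equation with
$G(t_*,\cdot)=\lambda(Y_*-Y)$. Its second derivatives are bounded, and
$|\alpha_G-\alpha_0|\le C|\lambda|$. Each ray of the fan with multiplier
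$\lambda$ is a characteristic of $W+G$, so $G=F$ on that ray.

\subsection{Fluctuations of the Chain}

Call $M$ an $h$-martingale if it is a compensated sum over the jumps of $X$,
with predictable jump sizes bounded by $Ch$.

\begin{lemma}
\label{lem:noise}
For any feedback and any $h$-martingale $M$, with high probability
\[
 |M_{t'}-M_t|\le\sqrt{\eps(t'-t)}+\eps\qquad\text{for all }t\le t'.
\]
\end{lemma}

\begin{proof}
The total jump rate is $2dN/h$. Hence $\exp(\zeta M_t-C\zeta^2ht)$ is a
supermartingale for $|\zeta|\le1/h$. On an interval of length $b\ge\eps$, take
$\zeta=\pm c\sqrt{\eps/b}/h$. By the maximal inequality, $M$ moves more than
$\frac14\sqrt{\eps b}$ from its initial value with probability at most
$2e^{-c\eps/h}\le2e^{-c\ell^2}$. Take a union bound over the intervals with
endpoints in $\eps\mathbb Z$.
\end{proof}

For a $C^2$ function $\phi$, the drift of $\phi(t,X_t)$ is
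$\partial_t\phi+f\cdot\nabla\phi+O(h|\nabla^2\phi|)$. We record three
consequences. First, a chain started in $\cK(\rho)$ stays in
$\cK(\rho+C\eps)$ with high probability. Second, $Y$ has drift
$\nabla Y\cdot(f(u)-f(\alpha_0))+O(h)$. Thus, with high probability, a chain
started in $\cK(3)$ at time $t$ satisfies
\begin{equation}
 |Y_{t'}-Y_t|\le C\sqrt{(t'-t)(\cD_0+\eps)}+C\eps.
 \label{eq:displacement}
\end{equation}
Third, let $G$ be zero, a plane wave, or a fan restricted to $a\ge\eps$. If the
chain stays in the domain of $G$ up to $\varsigma$, then
\begin{equation}
 \E_z^\pi\Bigl[\int_t^\varsigma L_\pi+(W+G)(z_\varsigma)\Bigr]
 =(W+G)(z)+\E_z^\pi\int_t^\varsigma\Gamma_G+O(\eps),
 \label{eq:calibration}
\end{equation}
because $h\int_\eps^1a^{-1}\dd a\le\eps$. Define the excess cost
$e^\pi=V^{h,\pi}-W$. The equality in \eqref{eq:supermartingale} turns
\eqref{eq:calibration} into
\begin{equation}
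 e^\pi(z)=G(z)+\E_z^\pi\Bigl[\int_t^\varsigma\Gamma_G
 +(e^\pi-G)(z_\varsigma)\Bigr]+O(\eps).
 \label{eq:excess}
\end{equation}
Apply this with $G=0$ up to the terminal time, first to an arbitrary $\pi$
and then to $\alpha_0$. We obtain
\begin{equation}
 e^\pi\ge-C\eps,\qquad V^{h,*}\le W+C\eps\qquad\text{on }\cK(3).
 \label{eq:floor}
\end{equation}

The next lemma limits the motion of the chain across the rays of a fan.

\begin{lemma}
\label{lem:label}
Let $Z$ be a function of $(t,x,q)$ that has derivatives up to order two
bounded by $C$ and is constant on the rays of a fan $F$. Start the chain of
any feedback at time $t$. With high probability, as long as it stays in
$\cK(3)\cap\{|q|\le q_0/2,\ a\ge\eps\}$,
\[
 |Z_{t'}-Z_t|\le
 C\sqrt{(\cD_F+\eps)\Bigl(\frac1{a'}-\frac1a\Bigr)}+\frac{C\eps}{a'},
 \qquad a=t_*-t,\quad a'=t_*-t'.
\]
\end{lemma}

\begin{proof}
As a function of $(t,x)$, $Z$ satisfies $|\nabla^jZ|\le Ca^{-j}$ for $j=1,2$,
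and $\partial_tZ+f(\alpha_F)\cdot\nabla Z=0$. Hence
\[
 \mathrm dZ=O\bigl(a^{-1}|u-\alpha_F|+ha^{-2}\bigr)\dd t+a^{-1}\dd M
\]
for an $h$-martingale $M$. The Cauchy--Schwarz inequality handles the drift.
Integration by parts gives
\[
 \int_t^{t'}\frac{\mathrm dM_r}{t_*-r}
 =\frac{M_{t'}-M_t}{a}+\int_t^{t'}\frac{M_{t'}-M_r}{(t_*-r)^2}\dd r.
\]
Put $b=1/a'-1/a$. Then $\sqrt{a-a'}/a\le\sqrt b$. Considering separately
$a\le2a'$ and $a>2a'$, we also have
\[
 \int_{a'}^a\frac{\sqrt{r-a'}}{r^2}\dd r
 \le\min\bigl\{b\sqrt{a-a'},\,2/\sqrt{a'}\bigr\}\le3\sqrt b.
\]
By Lemma~\ref{lem:noise}, the martingale term is at most
$4\sqrt{\eps b}+\eps/a'$.
\end{proof}

\section{The Zigzag Feedback}
\label{sec:zigzag}

\subsection{Parameters and Links}

Fix a small constant $v_0\in(0,1)$, depending on the data. Let $m\ge1$ be an
integer and let $v_\rf$ be a speed such that
\begin{equation}
 R^7\ell\eps\le v_\rf^2\le v_0^2,\qquad\text{where }R=m\ell^4.
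 \label{eq:admissible}
\end{equation}
There are fast and slow links. Each type has a speed $v$ and a cost
tolerance $A$:
\[
 v_\rs=v_\rf/R^2,\qquad A_\rs=\ell\eps,\qquad A_\rf=RA_\rs.
\]
For each type, define a cost scale $B$ and two time scales by
\[
 B=m\ell^3A,\qquad \theta=A/v^2,\qquad a_*=\sqrt\ell\,B/v^2.
\]
The width of the zigzag is $w=R^2A_\rs/v_\rs$. These choices give
\begin{equation}
 A_\rf=\ell B_\rs,\qquad
 v_\rs\theta_\rs=\ell B_\rf/v_\rf,\qquad
 wv_\rs=\ell B_\rf.
 \label{eq:closure}
\end{equation}
The first two identities will let each link avoid its successor cheaply. The
third will make the successor costly enough to be worth avoiding. For either
type we also have
\begin{equation}
 \eps\ll A\le A_\rf\le\theta_\rf\le\theta\ll a_*\ll w/v,\qquad
 v_\rf\theta_\rf\le v\theta,\qquad
 w\le\sqrt{A_\rf},\qquad mw/v\le\ell^{-4}.
 \label{eq:scales}
\end{equation}

The links are indexed by $k=0,\ldots,m$. Even links are fast and odd links
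are slow. Link $k$ occupies $[t_k,t_{k+1}]$ and has duration $T_k$, where
\[
 t_0=0,\qquad w/v_\rf\le T_0\le S/2,\qquad T_k=w/v_k\quad(k\ge1).
\]
Thus $t_{m+1}\le S/2+o(1)$. Fix a level $Y_\circ$ with $|Y_\circ|\le v_0S$, and
set
\[
 y_k=Y-Y_\circ\quad(k\text{ even}),\qquad
 y_k=Y_\circ-w-Y\quad(k\text{ odd}).
\]
Then $y_k+y_{k+1}=-w$. Link $k$ carries $y_k$ from $-v_kT_k$ to $0$. When one
link is under discussion we omit its index, orient velocities and multipliers
by $y$, and write
\[
 s=t-t_k,\qquad a=t_{k+1}-t,\qquad q=-y/a.
\]

\subsection{Lenses}

Let $F=F_k$ be the fan with vertex at $t=t_{k+1}$, $y=0$. Let $Z(t,x)$ be the
mean of $\dot y$ over $[t_k,t_{k+1}]$ along the ray through $(t,x)$. Then $Z$
is constant on rays, $Z/q\in[0.99,1.01]$, and $Z=q$ at $t=t_k$. Define
\[
 \sigma=\frac1a-\frac1{T_k+\theta_\rf}
 =\frac{s+\theta_\rf}{a(T_k+\theta_\rf)},
 \qquad \Psi=\frac{(Z-v)^2}{\sigma}.
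\]
The \emph{lens} of size $\rho\in[\frac12,3]$ is
\[
 \cL_k(\rho)=\{z\in\cK(\rho):s\ge0,\ a\ge a_*,\ |q-v|\le v/2,\
 \Psi\le\rho B\}.
\]
In a lens, $|Z-v|\le\sqrt{3B/a_*}=o(v)$. Hence $q/v\in[0.98,1.02]$ there.

Moving outward through the lenses requires a deviation from $\alpha_F$.

\begin{lemma}
\label{lem:lens}
A single jump from $\cL_k(2)$ changes $\Psi$ by at most $A$. For any feedback
and any starting point in $\cL_k(2)$, the following holds with high
probability. Up to and including the exit time from $\cL_k(2)$, and as long as
$\cD_F\le B$,
\[
 \Psi_{t'}\le\Psi_t+C\cD_F+A.
\]
\end{lemma}

\begin{proof}
In the lens, $(a^2\sigma)^{-1}=a^{-1}+(s+\theta_\rf)^{-1}\le2/\theta_\rf$. Thus
one jump changes $\sqrt\Psi$ by at most $Ch/\sqrt{\theta_\rf}$.
Lemma~\ref{lem:label} gives
\[
 |Z_{t'}-v|\le\sqrt{\Psi_t\sigma_t}
 +C\sqrt{(\cD_F+\eps)(\sigma_{t'}-\sigma_t)}+C\eps/a'.
\]
Apply the Cauchy--Schwarz inequality to the first two terms and divide by
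$\sqrt{\sigma_{t'}}$. This yields
\[
 \sqrt{\Psi_{t'}}\le\sqrt{\Psi_t+C(\cD_F+\eps)}+C\eps/\sqrt{\theta_\rf}.
\]
Both claims follow by squaring, because
$\eps\sqrt{B/\theta_\rf}\le\eps\sqrt{B/A_\rf}=o(A)$ for both types of link.
\end{proof}

A feedback is \emph{$\rho$-confined in link $k$} if, from every point of
$\cL_k(\rho)$, its chain stays in $\cL_k(2)$ until $a=a_*$ with probability at
least $1-h^5$.

\subsection{Steering and Escape}

The initial feedback follows a fan whose vertex lies slightly beyond that of
$F$, and then moves away from the zigzag. Let $\bar F=\bar F_k$ be the fan
with vertex at $t=t_{k+1}+\theta$, $y=4v\theta$. Its velocity parameter is
$\bar q=(4v\theta-y)/(a+\theta)$. Define the steering set
\[
 \cS_k=\{z\in\cK(3):s\ge0,\ a\ge0,\ |\bar q-v|\le v/4,\ y\le v\theta,
 \text{ and }\Psi\le3B\text{ if }a\ge a_*\}.
\]
It contains $\cL_k(3)$, and $a>\theta$ on it. Define the escape set
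\[
 \cO_k=\{z\in\cK(3):r\ge\theta,\ \beta\le y\le10\sqrt A\},\qquad
 r=\min\{t,\tfrac23S\}-t_{k+1}+4\theta,\quad \beta=\tfrac18\sqrt{Ar}.
\]
Let $\cU=\bigcup_k(\cS_k\cup\cO_k)$.

Measure distance by
$|t-t'|/\theta_\rf+|\Xi-\Xi'|/(v_\rf\theta_\rf)$. By mollifying an indicator
function, choose a cutoff $\chi_k$ that equals one on $\cS_k$ and is supported
within distance $1/100$ of it. These supports are disjoint in time. For
$j=0,1$, let $\psi_j(y_j)$ be a cutoff that equals one on
$[v_j\theta_j/8,10\sqrt{A_j}]$ and is supported in
$[v_j\theta_j/16,11\sqrt{A_j}]$. Let $\omega(t)$ be a cutoff that equals one
for $t\le2S/3$ and vanishes for $t\ge3S/4$. Set
\begin{equation}
 \hat\pi=\sum_k\chi_k\,\alpha_{\bar F_k}
 +\Bigl(1-\sum_k\chi_k\Bigr)\,
 \alpha\Bigl(t,x,\nabla W-\omega\sum_{j=0,1}\psi_j\frac{A_j}{y_j}\nabla y_j\Bigr).
 \label{eq:feedback}
\end{equation}
We have $|\hat\pi-\alpha_0|\le Cv_\rf$, so $\hat\pi$ takes values in $U$.

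The other links do not obstruct the escape from link $k$.

\begin{lemma}
\label{lem:escape}
On $\cO_k$ we have $|\hat\pi-\alpha_0|\le CA/y$, and the drift of $y$ under
$\hat\pi$ lies in $[-Ch,16A/y]$. For $t\le2S/3$, the drift is at least
$A/(16y)$.
\end{lemma}

\begin{proof}
We first show that $\chi_j=0$ on $\cO_k$ when $j-k$ is odd. For $j<k$ the sets
are separated in time. Let $j>k$, take a point of $\cS_j$, and put $s=t-t_j$.
If $s\ge T_j/2$, then $-y_j\le5w/8$, so $y_k<0$. Otherwise, the ray of $F_j$
through the point has
\[
 y_k=(Z_j-v_j)T_j\le\sqrt{6B_j(s+\theta_\rf)}\qquad\text{at time }t_j,
\]
and $y_k$ decreases along it at rate at least $v_j/2$. Hence, at the point,
\[
 y_k\le\sqrt{6B_j(s+\theta_\rf)}-v_js/2.
\]
If link $j$ is slow, the right side is $o(\beta_k)$ because
$B_\rs=A_\rf/\ell$. If link $j$ is fast, it is at most
$4B_\rf/v_\rf=4v_\rs\theta_\rs/\ell=o(\beta_k)$. Moreover,
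$\beta_k\ge v_\rf\theta_\rf/4$ here, and $\beta_k$ changes by less than one
percent in time $\theta_\rf/100$. This proves the separation.

Now suppose that $j-k$ is even and $\chi_j\ne0$ at a point of $\cO_k$. Then
$\bar q_j/v\in[0.7,1.3]$ and $vy/A\in[1/8,1.01]$. By Lemma~\ref{lem:fan}, the
control $\alpha_{\bar F_j}$ gives $y$ a velocity in $[0.08,1.4]\,A/y$. The
last control in \eqref{eq:feedback} gives it a velocity in
$[0.99,1.01]\,\omega A/y$ on all of $\cO_k$, by the same lemma with $t_*=t$.
Both controls are within $CA/y\le Cv_0$ of $\alpha_0$. The velocity is linear
in $u-\alpha_0$ up to a quadratic error, and $h\ll A/y$. The stated bounds
therefore hold for the convex combination when $v_0$ is small.
\end{proof}

We can now compare the cost of the initial feedback with the fans.

\begin{lemma}
\label{lem:initial}
Let $\pi_0$ be a Borel feedback with $|\pi_0-\hat\pi|\le h^{10}$ on $\cU$. Then
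$\pi_0$ is $1$-confined in every link, and
\begin{equation}
 e^{\pi_0}\le F_k+C\ell A_k\qquad\text{on }\cL_k(1).
 \label{eq:upper}
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\pi_0=\hat\pi$ on $\cU$, and start in $\cL_k(1)$. In the
lens, $|\bar q-q|\le Cv\theta/a$. Lemma~\ref{lem:fan}(iii) then gives
\begin{equation}
 |\alpha_{\bar F}-\alpha_F|\le Cv\theta/a,\qquad |\bar F-F|\le CA.
 \label{eq:two-fans}
\end{equation}
Thus $\cD_F\le Cv^2\theta^2/a_*\le A$ while the chain is in $\cL_k(2)$.
Lemma~\ref{lem:lens} shows that, with high probability, it stays there until
$a=a_*$.

Next apply Lemma~\ref{lem:label} to the multiplier of the fan $\bar F$. In
$\cS_k$ we have $\cD_{\bar F}=0$, so the multiplier changes by at most
$C\sqrt{\eps/\theta}+C\eps/\theta=o(v)$. Hence $\bar q/v\in[0.9,1.1]$, and the
chain leaves $\cS_k$ by crossing $y=v\theta$. At that time
$a\in[\theta,3\theta]$. The exit point lies in $\cO_k$ and satisfies
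$2\beta\le y\le4\sqrt A$.

From such a point, the chain stays in $\cO_k$ until time $S$ with high
probability. Indeed, by Lemma~\ref{lem:escape}, the drift of $y-2\beta$ is at
least $-Ch$ while $\beta\le y\le2\beta$, since
$A/(32\beta)\ge2\dot\beta$. By Lemma~\ref{lem:noise}, an excursion below
$2\beta$ has depth at most $C\sqrt{\eps r}+C\eps=o(\beta)$. Above the level
$4\sqrt A$ the drift is at most $4\sqrt A$, so $y\le9\sqrt A$. By
\eqref{eq:gap} and \eqref{eq:excess} with $G=0$, the excess cost at the exit
point is at most
\[
 C\int\frac{A^2}{\beta^2}\dd t+C\eps
 \le CA\int\frac{\mathrm dt}{r}+C\eps\le C\ell A.
\]
Now use \eqref{eq:excess} with $G=\bar F\ge0$, up to the exit from $\cS_k$.
Since $\Gamma_{\bar F}=0$ along the path, \eqref{eq:upper} follows from
\eqref{eq:two-fans}.

We have also shown that the chain stays in $\cU$ with high probability.
Changing the feedback on $\cU$ by $h^{10}$ changes the jump rates by
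$O(h^9)$. The two chains can therefore be coupled to coincide with probability
$1-O(h^9)$, which proves the general case.
\end{proof}

\section{Lower Bounds for Policy Improvement}
\label{sec:lower}

Set $\delta=1/(4m)$. Then $\delta B=\ell^3A/4$ and $\eps\ll\delta$. In this
section, $\frac12+\delta\le\rho\le1$.

\subsection{From Confinement to Cost}

Let $\pi$ be $\rho'$-confined in link $k$, where $\frac12\le\rho'\le1$. Apply
\eqref{eq:excess} with $G=F$ up to the exit from $\cL_k(2)$. At $a=a_*$ we have
$F\le v^2a_*=o(v^2T_k)$. With \eqref{eq:floor} and Lemma~\ref{lem:fan}(ii),
this gives
\begin{equation}
 e^\pi\ge v^2T_k/5\qquad\text{on }\cL_k(\rho')\cap\{a\ge T_k/2\}.
 \label{eq:rough}
\end{equation}
Confinement in the following link upgrades this to a bound that nearly matches
\eqref{eq:upper}.

\begin{lemma}
\label{lem:support}
If $\pi$ is $\rho$-confined in links $k$ and $k+1$, then $e^\pi\ge F_k-A_k$ on
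$\cL_k(\rho-\delta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: stopping short of the vertex is costly.} We claim that, for some
$J=c\,wv_\rs=c\,\ell B_\rf$,
\begin{equation}
 e^\pi\ge J\qquad\text{on }
 \cK(\rho-\delta/2)\cap\{t=t_{k+1},\ -w/8\le y_k<0\}.
 \label{eq:wall}
\end{equation}
In this step we use the notation of link $k+1$. At the starting point,
$Z=q\in[7v/8,v)$. Stop the chain when it enters $\cL_{k+1}(\rho)$ or when
$a=T_{k+1}/2$. In the first case, \eqref{eq:rough} gives $e^\pi\ge wv_\rs/5$ at
the stopping point.

Suppose that the chain does not enter the lens. With high probability it stays
in $\cK(\rho)$. While $|q-v|\le v/2$, the jumps of $Z$ are $O(h/T_{k+1})$. The
half-width of the lens in $Z$ is at least
$\sqrt{B\theta_\rf}/(2T_{k+1})$, which is much larger. Hence $Z$ cannot cross
the value $v$, and $q\le5v/4$ throughout. The remaining distance $-y_{k+1}$
thus falls from at least $7w/8$ to at most $5w/8$. By
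\eqref{eq:displacement}, $\cD_0\ge cw^2/T_{k+1}\ge cwv_\rs$. In both cases,
\eqref{eq:excess} with $G=0$ and \eqref{eq:floor} give \eqref{eq:wall}.

\emph{Step 2: the last part of link $k$.} Return to the notation of link $k$.
Let $z\in\cL_k(2)\cap\cK(\rho-3\delta/4)$ have $a=a_*$. Let
$\lambda\in[v/2,2v]$ be the multiplier of the ray through $z$, and let $G$ be
the corresponding plane wave. Then $G(z)=F(z)$, and $G=-\lambda y$ at time
$t_{k+1}$. By \eqref{eq:gap} and \eqref{eq:excess},
\[
 e^\pi(z)\ge F(z)-C\eps
 +\E_z^\pi\bigl[c\cD_G+(e^\pi+\lambda y)(z_{t_{k+1}})\bigr].
\]
We show that the bracket is at least $-C\eps$ with high probability. If the
final value of $y$ is nonnegative, this follows from \eqref{eq:floor}. If
$-\min\{J/\lambda,w/8\}\le y<0$, it follows from \eqref{eq:wall}. In the
remaining case $|y|\gg va_*$, because $J\gg\sqrt\ell B=v^2a_*$ and $w\gg va_*$.
Since $\cD_0\le2\cD_G+Cv^2a_*$, estimate \eqref{eq:displacement} gives
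\[
 |y|\le Cva_*+C\sqrt{a_*\cD_G}.
\]
Hence $\cD_G\ge cy^2/a_*\gg\lambda|y|$. We conclude that
$e^\pi(z)\ge F(z)-C\eps$.

\emph{Step 3: the whole lens.} From $\cL_k(\rho-\delta)$, the chain stays in
$\cL_k(2)$ and reaches a point covered by Step~2, with probability
$1-O(h^5)$. Identity \eqref{eq:excess} with $G=F$ gives
$e^\pi\ge F-C\eps\ge F-A$.
\end{proof}

\subsection{From Cost to Confinement}

When the value is close to a fan, every improved feedback must follow that fan.

\begin{lemma}
\label{lem:propagation}
Suppose that $F_k-A_k\le e^\pi\le F_k+C\ell A_k$ on $\cL_k(\rho)$. Then every
feedback $\pi'$ that improves $\pi$ is $(\rho-\delta)$-confined in link $k$.
\end{lemma}

\begin{proof}
Start the chain of $\pi'$ at any $z\in\cL_k(\rho-\delta/2)$. Stop it at the
exit time $\varsigma$ from this set, which occurs at the latest when $a=a_*$.
By Lemma~\ref{lem:lens}, $z_\varsigma\in\cL_k(\rho)$. Combining
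\eqref{eq:supermartingale}, \eqref{eq:calibration}, and \eqref{eq:gap} gives
\[
 c\,\E_z^{\pi'}\cD_F
 \le(e^\pi-F)(z)-\E_z^{\pi'}(e^\pi-F)(z_\varsigma)+C\eps.
\]
Hence $\E_z^{\pi'}\cD_F\le K:=C\ell A$, uniformly in $z$.

By Markov's inequality, the stopped functional $\cD_F$ reaches $2K$ with
probability at most $1/2$. It is continuous and additive. The strong Markov
property at the successive levels $2jK$ therefore gives
$\Pp(\cD_F\ge2jK)\le2^{-j}$. Taking $j=10\ell$, we find
$\cD_F\le C\ell^2A$ with high probability. By Lemma~\ref{lem:lens}, $\Psi$ then
increases by at most $C\ell^2A=o(\delta B)$. The cone parameter increases by
at most $C\eps=o(\delta)$. A chain started in $\cL_k(\rho-\delta)$ thus stays
in $\cL_k(\rho-\delta/2)$ until $a=a_*$, with high probability.
\end{proof}

\subsection{The Iteration Count}

The two lemmas show that each improvement removes at most one link.

\begin{proposition}
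\label{prop:chain}
Let Assumption~\ref{ass:regular} and \eqref{eq:admissible} hold, and let $h$ be
small. Every improvement sequence with $|\pi_0-\hat\pi|\le h^{10}$ on $\cU$
satisfies
\[
 \sup_{\cK(1)}\,(V^{h,\pi_n}-V^{h,*})\ge v_\rf^2T_0/6
 \qquad(0\le n\le m).
\]
\end{proposition}

\begin{proof}
We claim that $\pi_n$ is $(1-2n\delta)$-confined in links $0,\ldots,m-n$. For
$n=0$ this is Lemma~\ref{lem:initial}. Suppose that it holds for some $n<m$,
and let $k<m-n$. Lemma~\ref{lem:support} gives $e^{\pi_n}\ge F_k-A_k$ on
$\cL_k(1-(2n+1)\delta)$. The upper bound \eqref{eq:upper} persists because
$e^{\pi_n}\le e^{\pi_0}$. Lemma~\ref{lem:propagation} proves the claim for
$n+1$.

In particular, $\pi_n$ is $\frac12$-confined in link $0$ for $n\le m$. The
point with $t=0$ and $\Xi=(Y_\circ-v_\rf T_0,0,\ldots,0)$ has $\Psi=0$, and it
belongs to $\cK(1/2)$ when $v_0$ is small. Apply \eqref{eq:rough} and
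\eqref{eq:floor} there.
\end{proof}

Placing the zigzags for all scales side by side gives the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:regular} hold, and let $\eta>0$. There are $c,h_0>0$
and a Borel feedback $\pi_0$, independent of $h$, with the following property.
For every $h\le h_0$, every improvement sequence starting from $\pi_0$
satisfies
\begin{equation}
 \sup_{\cK(1)}\,(V^{h,\pi_n}-V^{h,*})\ge c
 \qquad\text{for all }n\le h^{-1/7}|\log h|^{-5}.
 \label{eq:main}
\end{equation}
The feedback is within $\eta$ of the optimal feedback $\alpha_0$ on $\cK(4)$,
and it may be chosen arbitrarily elsewhere.
\end{theorem}

\begin{proof}
Fix $v_\rf\le v_0$ so small that $|\hat\pi-\alpha_0|\le\eta$. For each large
integer $\ell$, take
\[
 m=\lfloor2^{\ell/7}\ell^{-9/2}\rfloor,\qquad T_0=S/2,\qquad Y_\circ=1/\ell.
\]
Then $R^7\ell\eps\le\ell^{-1/2}$, so \eqref{eq:admissible} holds. The resulting
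feedback $\hat\pi_\ell$ and set $\cU_\ell$ depend on $h$ only through $\ell$.
The quantities $\sqrt{B_\rf}$ and $a_{*,\rf}$ are at most $2^{-\ell/4}$.

The sets $\cU_\ell$ are pairwise disjoint for large $\ell$. Suppose that
$z\in\cU_\ell\cap\cU_{\ell'}$ with $\ell<\ell'$. If $t\ge S/2-2^{-\ell/4}$, then
$Y(z)$ is within $C2^{-\ell/4}$ of both $1/\ell$ and $1/\ell'$. Otherwise $z$
lies in the first lens of both zigzags. The two first links use the same
function $Z(t,x,q)$, and $\partial_qZ\ge1/2$ for small $q$. Hence
\[
 \frac1\ell-\frac1{\ell'}=a|q-q'|\le2a|Z-Z'|\le C2^{-\ell/4}.
\]
Both cases contradict $1/\ell-1/\ell'\ge1/(2\ell^2)$.

Set $\pi_0=\hat\pi_\ell$ on $\cU_\ell$ for all large $\ell$, and
$\pi_0=\alpha_0$ on the rest of $\cK(4)$. Proposition~\ref{prop:chain} gives
\eqref{eq:main} with $c=v_\rf^2S/12$.
\end{proof}

The theorem settles the question raised in \cite{kkck}. That paper updates the
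policy inside a box and measures the error $E_n$ against the optimum
$V_L^{h,*}$ over feedbacks that are frozen outside the box. Its Theorem~7.5
and Corollary~7.6 show that the time-slice estimate
\begin{equation}
 \sup_x|\nabla_0^h(V^{h,\pi_n}-V_L^{h,*})|
 \le C_{\rm PI}(h)\sup_x\,(V^{h,\pi_n}-V_L^{h,*})
 \label{eq:slice}
\end{equation}
implies $E_n\le(2M_2TC_{\rm PI}(h))^nE_0/n!$ for exact greedy updates, where
$E_n=\sup_{t,x}(V^{h,\pi_n}-V_L^{h,*})$.

\begin{corollary}
\label{cor:slice}
Suppose that the box contains $x_0$ in its interior, and start from the
feedback of Theorem~\ref{thm:main}. For small $h$, any constant for which
\eqref{eq:slice} holds for all $n$ and almost all times satisfies
\[
 C_{\rm PI}(h)\ge c\,h^{-1/7}|\log h|^{-5}.
\]
If $E_n\le K(h)\gamma^n$ for all $n$ and a fixed $\gamma\in(0,1)$, then
$K(h)\ge\exp(c_\gamma h^{-1/7}|\log h|^{-5})$.
\end{corollary}

\begin{proof}
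Take $S$ so small that $\cK(4)$ lies over the interior of the box, and let
$\pi_0$ be the frozen feedback outside the box. The proof of \eqref{eq:floor}
also gives $V_L^{h,*}\le W+C\eps$. Hence $E_n\ge c$ for
$n=\lfloor h^{-1/7}|\log h|^{-5}\rfloor$. Use $E_0\le C$ and $n!\ge(n/e)^n$.
\end{proof}

\begin{remark}[Other monotone schemes]
The proof of Theorem~\ref{thm:main} uses three properties of the chain: its
jumps are $O(h)$, its total rate is $O(1/h)$, and its drift is $f$. The theorem
therefore holds for every scheme with these properties, including the upwind
scheme, with \eqref{eq:improves} written for the corresponding generator.
\end{remark}

\section{Smooth Initial Feedbacks}
\label{sec:smooth}

The feedback of Theorem~\ref{thm:main} has structure at arbitrarily small
scales. We now show that Howard's algorithm can create a zigzag from a
feedback with small derivatives. Consider
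\begin{equation}
 d=1,\quad T=1,\quad U=[-1,1],\quad f=u,\quad L=u^2/2,\quad g=0,
 \label{eq:model}
\end{equation}
with any $N\ge1/2$. Here $V^{h,*}=W=0$, $\alpha_0=0$, and $Y=x$. Rays are
straight lines, so the preceding sections apply with $S=1$.

\subsection{A Periodic Target}

Choose
\[
 m=\lceil h^{-1/14}\rceil,\qquad v_\rf^2=R^7\ell\eps,\qquad
 T_0=w/v_\rf,\qquad Y_\circ=0,\qquad \varpi=100\sqrt{A_\rf}.
\]
Then $v_\rf^2T_0/6=R^4\ell\eps/6\ge h^{5/7}$, and
\begin{equation}
 v_\rf=h^{1/4+o(1)},\qquad \theta_\rf=h^{3/7+o(1)},\qquad
 v_\rf\theta_\rf=h^{19/28+o(1)},\qquad
 \varpi/\theta_\rf=h^{1/28+o(1)}.
 \label{eq:exponents}
\end{equation}
We return to the time-to-go variable $\tau$. A family of functions $P(\tau,x)$,
indexed by $h$, has \emph{amplitude} $\kappa$ if it is $\varpi$-periodic in $x$
and
\[
 |\partial_\tau^i\partial_x^jP|
 \le C_{ij}\,\kappa\,\theta_\rf^{-i}(v_\rf\theta_\rf)^{-j}
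 \qquad\text{for all }i,j\ge0.
\]
The two controls in \eqref{eq:feedback} are now $\pm\bar q_k$ and
$\pm\omega\psi_jA_j/y_j$. Thus $\hat\pi$ satisfies these derivative bounds with
$\kappa=v_\rf$. It vanishes for $\tau\le1/4$ and for $|x|\ge13\sqrt{A_\rf}$.
Define
\[
 P_0(\tau,x)=\sum_{j\in\mathbb Z}
 \bigl[\hat\pi(\tau,x-j\varpi-\varpi/2)-\hat\pi(\tau,x-j\varpi)\bigr].
\]
This function has amplitude $v_\rf$ and zero spatial mean, and $-P_0=\hat\pi$
on $\cU$.

\subsection{Reversing Two Policy Iterations}

Put $\cP_h=\partial_\tau-Nh\Delta_h$. For the feedback $-p$, equation
\eqref{eq:evaluation} reads
\begin{equation}
 \cP_hV+p\,\nabla_0^hV-p^2/2=0.
 \label{eq:model-evaluation}
\end{equation}
The next feedback of Howard's algorithm is the projection of $-\nabla_0^hV$
onto $[-1,1]$.

Fix a large integer $K$. Write $\zeta/\sinh\zeta=\sum_jc_j\zeta^{2j}$, and set
\[
 I_hP=\int_0^xP+\sum_{j=1}^{2K}c_jh^{2j}\partial_x^{2j-1}P.
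\]
Taylor's formula gives $\nabla_0^hI_hP=P+O(h^K)$ whenever
$|\partial_x^jP|\le C_jh^{-3j/4}$ for all $j$. By \eqref{eq:exponents}, this
covers every function below. We say that $p$ \emph{precedes} $P$ if
\begin{equation}
 (p-P)^2=P^2+2\cP_hI_hP+\gamma(\tau)
 \label{eq:precedes}
\end{equation}
for a bounded function $\gamma$ of time alone. In this case
$V=I_hP+\frac12\int_0^\tau\gamma$ satisfies \eqref{eq:model-evaluation} up to
$O(h^K)$.

A smooth family $P$ on $[0,1]\times[-D,D]$ has \emph{type} $(b,\kappa)$ if the
following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item It vanishes for $\tau\notin[\tau_-,\tau_+]\cup[1/4,1]$, where
$0<\tau_-<\tau_+<1/4$ are fixed.
\item For $\tau\le1/4$, it is $O(b)$ together with each derivative, uniformly
in $b$ and $h$.
\item For $\tau\ge1/4$, it has zero spatial mean and amplitude $\kappa$, with
constants that may depend on $b$.
\end{enumerate}

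Two backward steps reduce the amplitude by a power of $h$.

\begin{lemma}
\label{lem:lift}
Let $b>0$ be small, and let $P$ have type $(b^9,\kappa)$ on $|x|\le D+1$, with
$\kappa\le v_\rf$. For small $h$ there are smooth functions $Q$ and $P'$ on
$|x|\le D$ such that $P'$ precedes $Q$ and $Q$ precedes $P$. Both are bounded
by one and vanish near $\tau=0$, and $P'$ has type
$(b,\kappa\varpi/\theta_\rf)$.
\end{lemma}

\begin{proof}
On periodic functions of zero mean, $I_h$ multiplies the amplitude by
$\varpi$. The operator $\cP_h$ multiplies it by $\theta_\rf^{-1}$, because
$h(v_\rf\theta_\rf)^{-2}\le\theta_\rf^{-1}$.

Choose cutoffs $\zeta_1,\zeta_2$ in time as follows. The first vanishes for
$\tau\le\tau_-/2$ and equals one for $\tau\ge\tau_-$. The second is compactly
supported in $(0,1/4)$ and equals one near $[\tau_-/2,\tau_+]$. Define
\begin{align*}
 Q&=P+\zeta_1\sqrt{b^6+P^2+2\cP_hI_hP+\gamma_1},\\
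 P'&=Q-\sqrt{Q^2+2\cP_hI_hQ+b^2\zeta_2^2+2b^4\zeta_1\zeta_2+\gamma_2},
\end{align*}
where $\gamma_1(\tau)$ and $\gamma_2(\tau)$ vanish for $\tau\le1/4$. Since
$P=0$ wherever $\zeta_1\ne1$, both instances of \eqref{eq:precedes} hold.

Consider first $\tau\le1/4$. The first radicand is $b^6+O(b^9)$, so $Q=O(b^3)$
with all derivatives. Where $\zeta_2=1$, the second radicand is $b^2+O(b^3)$, so
$P'=O(b)$ with all derivatives. For $\tau\le\tau_-/2$ we have $Q=0$, and for
$\tau_+\le\tau\le1/4$ we have $Q=b^3$. In both ranges $P'=-b\zeta_2$. This
proves smoothness, (a), and (b).

For $\tau\ge1/4$, choose $\gamma_1(\tau)$ so that $Q$ has mean $b^3$. The first
radicand is $b^6+\gamma_1$ plus a function of amplitude $\kappa=o(1)$. The
derivative of the mean with respect to $\gamma_1$ is close to $1/(2b^3)$. The
implicit function theorem shows that $\gamma_1$ and $Q-b^3$ have amplitude
$\kappa$. Since $\cP_hI_h$ annihilates constants,
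\[
 E:=2\cP_hI_hQ=2\cP_hI_h(Q-b^3)
\]
has amplitude $\kappa\varpi/\theta_\rf$. Finally,
\[
 P'=-\frac{E+\gamma_2}{Q+\sqrt{Q^2+E+\gamma_2}}.
\]
Choose $\gamma_2$ in the same way so that $P'$ has zero mean. Then $\gamma_2$
and $P'$ have amplitude $\kappa\varpi/\theta_\rf$. Just before $\tau=1/4$, the
same implicit equations have the solution $\gamma_1=\gamma_2=0$. All functions
are therefore smooth across that time.
\end{proof}

\subsection{The Lower Bound for Howard's Algorithm}

Repeating the backward construction makes the target invisible in any fixed
$C^k$ norm.

\begin{theorem}
\label{thm:smooth}
Consider \eqref{eq:model}. Let $k\ge1$ and $\eta>0$, and let $h_i\downarrow0$
be any sequence. There is a feedback $\pi_0\in C^\infty([0,1]\times\R)$, with
all derivatives bounded and $\|\pi_0\|_{C^k}\le\eta$, such that Howard's
algorithm satisfies
\[
 \sup\,(V^{h,\pi_n}-V^{h,*})\ge h^{5/7}
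 \qquad\text{for all }n\le h^{-1/14},
\]
for $h=h_i$ and all large $i$.
\end{theorem}

\begin{proof}
We first treat one small $h$. Set $j=20k$, $K=2j+11$, and $D=4j+1$. Starting
from $P_0$, apply Lemma~\ref{lem:lift} $j$ times, with the parameters
$b^{9^{j-1}},\ldots,b^9,b$. We obtain functions
\[
 p_0,\ p_1,\ \ldots,\ p_{2j}=P_0\qquad\text{on }|x|\le D+1,
\]
each preceding the next, and $p_0$ has type
$(b,v_\rf(\varpi/\theta_\rf)^j)$. By \eqref{eq:exponents},
$\|p_0\|_{C^k}\le Cb+o(1)$. Multiply $-p_0$ by a fixed cutoff that equals one
on $[-D,D]$ and is supported in $(-D-1,D+1)$. Choosing first $b$ and then $h$
small makes the $C^k$ norm of the result as small as we wish.

Let $\pi_0$ be any feedback that equals $-p_0$ on $|x|\le D$. We claim that
\[
 \pi_n=-p_n+O(h^{K-n})\qquad\text{on }|x|\le D-2n,\quad 0\le n\le2j.
\]
Suppose that this holds for some $n<2j$. Since $p_n$ precedes $p_{n+1}$, the
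bounded function $V=I_hp_{n+1}+\frac12\int_0^\tau\gamma$ solves the evaluation
equation of $\pi_n$ on this interval, with residual $O(h^{K-n})$. It vanishes
at $\tau=0$. With high probability the chain moves by at most $3/2$. Dynkin's
formula gives $V^{h,\pi_n}=V+O(h^{K-n})$ on $|x|\le D-2n-7/4$. Taking centered
differences and projecting onto $[-1,1]$ proves the claim for $n+1$.

In particular, $|\pi_{2j}-\hat\pi|\le h^{10}$ on $\cU$.
Proposition~\ref{prop:chain}, applied from step $2j$, bounds the error below by
$h^{5/7}$ for $2j\le n\le2j+m$. Monotonicity gives the same bound for $n<2j$.

It remains to combine the meshes. Choose $k_i\ge k$ tending to infinity so
slowly that, for every large $i$, the construction at $h=h_i$ gives a compactly
supported feedback of $C^{k_i}$ norm at most $\min\{\eta,1\}$. Translate these
feedbacks so that their supporting intervals are disjoint, and add them. The
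problem is translation invariant, and the preceding argument does not depend
on $\pi_0$ outside $[-D,D]$. The sum has the required properties.
\end{proof}

For $N\ge1$, this example meets the Lipschitz hypotheses of \cite{ttz} on the
data, the selector, and the initial feedback. Any bound $K(h)\gamma^n$ for its
uniform error, with $\gamma<1$ fixed, requires
$K(h_i)\ge\exp(c_\gamma h_i^{-1/14})$.

\section{Discussion and Conclusion}

The dependence of policy iteration on $h$ is a property of the algorithm. It
occurs in every problem with a regular terminal point, without shocks,
nonconvexity, or active constraints. Damping and partial updates do not avoid
it, because the proof of Theorem~\ref{thm:main} uses only the improvement
inequality. Even on the simplest linear--quadratic problem, closeness to the
optimal feedback in $C^k$ does not give Howard's algorithm a polylogarithmic
iteration count.

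A mesh-independent theory must therefore restrict the initial feedback more
strongly, or allow steps that violate \eqref{eq:improves}. Smoothing the
iterate, as in \cite{gomes}, and changing $h$ during the iteration are steps of
the second kind. For the unmodified algorithm, the worst-case exponent on
linear--quadratic problems lies between $1/7$ and $1$, and its value remains
open.

\end{document}
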